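# AN ALTERNATING DIRECTION IMPLICIT METHOD WITH POLYLOGARITHMICALLY MANY SWEEPS FOR A CLASS OF NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a cycle of shifts, the alternating direction implicit (ADI) method solves the Poisson equation on a square in $O(\log h^{-1}\log\varepsilon^{-1})$ sweeps. We obtain a comparable speed for complementarity problems with a monotone diagonal nonlinearity, using sweeps with fixed scalar shifts and scalar computations at the nodes. The matrix is assumed spectrally equivalent to a sum of commuting, symmetric, diagonally dominant matrices with nonpositive off-diagonal entries. One cycle then reduces the energy error by the factor $1-c/\log\kappa$, where $\kappa$ bounds the condition number of the sum and $c$ depends only on the equivalence. For the difference Laplacian on any subset of a uniform grid, the factor depends only on the space dimension. Relative accuracy $\varepsilon$ then takes $O(\log h^{-1}\log\varepsilon^{-1})$ successive sweeps, each with $O(\log h^{-1})$ right-hand sides. These bounds hold in exact arithmetic from every feasible point and need no nondegeneracy. In contrast, for every sequence of diagonal penalties chosen in advance, the exact or inexact alternating direction method of multipliers needs $\Omega(h^{-1}/\sqrt{\log h^{-1}})$ iterations on the square in the worst case.

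*2020 Mathematics Subject Classification.* 90C33, 65K15, 65F10, 65N22.

*Key words and phrases.* Alternating direction implicit method, nonlinear complementarity problem, obstacle problem, Moreau envelope, iteration complexity.

## 1. Introduction

Obstacle problems, seepage through dams and many other free boundary problems become complementarity problems after discretization [6]. The class considered here is to find $u\in\mathbb R^n$ with

$$u\ge0,\qquad Au+\phi(u)\ge0,\qquad u^T[Au+\phi(u)]=0. \tag{1}$$

The matrix $A$ is symmetric positive definite, and $\phi(u)=(\phi_1(u_1),\dots,\phi_n(u_n))^T$ with each $\phi_i$ continuous and nondecreasing.

Available solvers include modulus-based splittings [20], multigrid methods [7] and operator splittings [11]. The global multigrid estimates in [1, 17] lose powers of $\log h^{-1}$ in two dimensions and powers of $h^{-1}$ in three, where $h$ is the mesh size. For constant $\phi$, there is a randomized nearly linear time algorithm for graph Laplacians, with overhead $\log^8n$ [5]. There is also an interior point method for symmetric M-matrices that solves $\tilde O(n^{1/3})$ systems with changing diagonals [18].

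On a grid, the ADI method is attractive because it only solves tridiagonal systems that can be factored once. For the Poisson equation on a square, one shift gives $O(h^{-1}\log\varepsilon^{-1})$ sweeps, and a cycle of shifts gives $O(\log h^{-1}\log\varepsilon^{-1})$ [3, 15, 19]. Lin and Cryer [10] brought ADI to linear complementarity problems. Zhang, Zhang and Ye [21] proposed an inexact alternating direction method of multipliers (ADMM) for such problems. He, Lei, Shi and Vong [8] extended it to (1), with one ADI sweep per iteration. They proved convergence when $\lambda_{\min}(A)>\sup\phi_i'$ and the penalty is large enough. On fine grids their iteration counts roughly double when $h$ is halved, as for ADI with one shift. The best global bounds we know for splitting methods on (1) are also of order $h^{-1}\log\varepsilon^{-1}$; see [11], and [2] for variable penalties.

This raises the question whether the logarithmic speed of ADI survives the constraint. We show that it does, and that it cannot be obtained by cycling the penalty in [8].

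We allow the $n$ unknowns to be embedded in a set of $N\ge n$ nodes, and extend vectors of $\mathbb R^n$ by zero. Write $\|\cdot\|$ for the Euclidean norm and $\|x\|_B^2=x^TBx$. Our assumptions are:

- **(A1)** $H_1,\dots,H_d\in\mathbb R^{N\times N}$ are symmetric and commute. They have nonpositive off-diagonal entries and nonnegative row sums. Their sum $B$ satisfies $\|B\|\le\beta$.
- **(A2)** There are $0<\alpha\le\beta/2$ and $\omega\ge1$ such that $\alpha\|x\|^2\le\|x\|_B^2$ and $\omega^{-1}\|x\|_B^2\le x^TAx\le\|x\|_B^2$ for $x\in\mathbb R^n$. We put $\kappa=\beta/\alpha$.

These cover difference operators $A=H+V$ with separable coefficients of any contrast. With $d=1$, they cover every nonsingular symmetric diagonally dominant M-matrix. The main special case is the following.

- **(U)** The nodes are $\{0,\dots,m+1\}^d$, $h=1/(m+1)$, and the unknowns occupy any set of interior nodes. The matrix $H_\nu$ acts in direction $\nu$ as $h^{-2}\operatorname{tridiag}(-1,2,-1)$, with the first and last diagonal entries $2$ replaced by $1$. Here $\alpha=4d$ and $\beta=4dh^{-2}$.

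In case (U), the Dirichlet difference Laplacian on the set of unknowns satisfies (A2) with $\omega=1$. For a variable scalar diffusion coefficient, $\omega$ is its contrast. The general positive definite splittings of [8] need not satisfy (A1), but all three examples there fall under (U) after scaling. This includes the dam problem, which the theorem of [8] does not cover.

Section 2 describes the method, and Section 3 proves its rate. Section 4 proves the lower bound for ADMM.

## 2. The proposed method

We work with the problem

$$\min_{u\in\mathbb R^n}\ S(u)=Q(u)+\sum_{i=1}^n\Phi_i(u_i), \tag{2}$$

where the $\Phi_i$ are proper closed convex functions and $Q$ is differentiable with

$$\frac1{2\omega}\|x\|_B^2\le Q(u+x)-Q(u)-\nabla Q(u)^Tx\le\frac12\|x\|_B^2,\qquad u,x\in\mathbb R^n. \tag{3}$$

It has a unique solution $u^*$, and $\|u-u^*\|_B^2\le2\omega(S(u)-S(u^*))$. Problem (1) can be written in this form in two ways.

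(a) Take $Q(u)=\frac12u^TAu$. Let $\Phi_i(t)=\int_0^t\phi_i$ for $t\ge0$ and $\Phi_i(t)=+\infty$ for $t<0$. No bound on the slope of $\phi_i$ is needed.

(b) If the $\phi_i$ are $\ell$-Lipschitz, take $Q(u)=(\frac12u^TAu+\sum_i\int_0^{u_i}\phi_i)/(1+\ell/\alpha)$, and let $\Phi_i$ be the indicator function of $[0,\infty)$. Then $\omega$ is replaced by $\omega(1+\ell/\alpha)$. The nonlinearity is treated explicitly, as in [8].

Two-sided constraints and discontinuous monotone terms also fit into (2).

Put $J=\lceil\log_2\kappa\rceil$, $\eta=120\sqrt{\omega JN}$ and $M=\lceil\log_2(\eta\kappa)\rceil$. For $0\le j\le J$, define

$$\rho_j=2^{-j}\beta,\qquad\mu_j=2\rho_j,\qquad T_j=\prod_{\nu=1}^d\rho_j(H_\nu+\rho_jI)^{-1}.$$

A *sweep* is the application of some $T_j$ to a vector. For a family $g=(g_i)$ of functions of one variable, write $g[x]=\sum_ig_i(x_i)$.

In ADMM, each node passes one number through a sweep. Here it passes a short table, which records the cost of moving that node by $\pm\tau,\pm2\tau,\pm4\tau,\dots$.

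> **Algorithm 1: ADI with tabulated envelopes**
>
> **Input** $u$ with $S(u)<\infty$.
>
> While not converged, Do
>
> 1. Let $g_i^0(t)=\Phi_i(u_i+t)-\Phi_i(u_i)+t\,\partial_iQ(u)$ at the unknowns. At the other nodes let $g^0_i$ be the indicator function of $\{0\}$.
> 2. Compute $q=\arg\min_x\{g^0[x]+\frac\beta2\|x\|^2\}$, and stop if $q=0$. Set $\tau=\|q\|/\eta$, $R=2^M\tau$ and $Z=\{0\}\cup\{\pm2^k\tau:0\le k\le M\}$.
> 3. For $j=0,\dots,J-1$, compute for all nodes $i$ and all $t\in Z$
> $$G_i^j(t)=\min_s\Big\{g_i^j(s)+\frac{\mu_j}2(s-t)^2\Big\}, \tag{4}$$
> $$g_i^{j+1}(t)=\sum_l(T_j)_{il}\big(G_l^j(t)-G_l^j(0)\big). \tag{5}$$
> Extend $g_i^{j+1}$ by linear interpolation to $[-R,R]$, and by $+\infty$ outside.
> 4. Set $y^J=0$. For $j=J,\dots,0$, compute $x^j=\arg\min_x\{g^j[x]+\frac{\mu_j}2\|x-y^j\|^2\}$ and, if $j>0$, $y^{j-1}=T_{j-1}x^j$.
> 5. Replace $u$ by $u^+=u+x^0$.
>
> End Do

One pass through steps 1–5 is a *cycle*. It uses $J(2M+3)$ sweeps, which form $2J$ successive batches, and one gradient of $Q$.

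All minimizations separate over the nodes. The $O(nM)$ scalar problems involving $\Phi_i$ are assumed to be solved exactly; in form (b) they have closed-form solutions. For $j\ge1$, the function $g_i^j$ is convex and piecewise linear, and the minimizer in (4) is nondecreasing in $t$. One pass through the table therefore gives all values, and the remaining work is $O(NJM)$.

Without constraints, the cycle reduces, apart from the cutoff at $\pm R$, to an additive multilevel preconditioner in the spirit of [4]. All levels live on the same nodes, as in [16]. The idea of passing convex functions of one variable between levels, with geometrically spaced breakpoints, is used by Chen, Peng and Wang [5] for vertex elimination in trees. Here the functions are averaged by the ADI sweeps themselves.

## 3. Convergence analysis

Our main result is as follows.

**Theorem 3.1.** *Assume (A1), (A2) and (3), and let $S(u)<\infty$. If Algorithm 1 stops in step 2, then $u=u^*$. Otherwise*

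$$S(u^+)-S(u^*)\le\Big(1-\frac1{14400\,\omega J}\Big)\big(S(u)-S(u^*)\big). \tag{6}$$

*In case (U) there is $c_d>0$, depending only on $d$, such that*

$$S(u^+)-S(u^*)\le\Big(1-\frac{c_d}{\omega}\Big)\big(S(u)-S(u^*)\big). \tag{7}$$

Hence $O(\omega\log^2\kappa\,\log(\omega\kappa N)\log\varepsilon^{-1})$ sweeps reduce the energy error by the factor $\varepsilon$. In case (U), with $d$ and $\omega$ fixed, $O(\log h^{-1}\log\varepsilon^{-1})$ batches of $O(\log h^{-1})$ sweeps suffice. None of these counts depends on the $\Phi_i$ or on the contact set.

For the proof, fix a cycle with $q\ne0$. Define the Moreau envelope $G_i^j$ by (4) for all real $t$ and all $j\le J$. It is convex, and its derivative is $\mu_j$-Lipschitz. Let $\hat G_i^j$ be its piecewise linear interpolant on $Z$. Then (5) holds on all of $[-R,R]$ with $\hat G_l^j(t)$ in place of $G_l^j(t)$. Since $T_j$ has nonnegative entries, every $g_i^j$ is closed and convex with $g_i^j(0)=0$, by induction. We shall estimate the number

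$$\Theta=\sum_{j=0}^JG^j[0]$$

from both sides. Put $\Pi_0=I$ and $\Pi_j=T_0\cdots T_{j-1}$.

**Lemma 3.2.** *The matrix $T_j$ is symmetric, has nonnegative entries and has row sums at most one. It commutes with $B$, and $0\preceq I-T_j\preceq B/\rho_j$. Moreover,*

$$\sum_{j=0}^J\rho_j^{-1}\|B\Pi_jx\|^2\le2\|x\|_B^2,\qquad x\in\mathbb R^N. \tag{8}$$

*Proof.* Each $H_\nu+\rho_jI$ is a nonsingular M-matrix with row sums at least $\rho_j$. This gives the claims about the entries and row sums.

Diagonalize the $H_\nu$ simultaneously. On a common eigenvector, let $B$ have eigenvalue $\lambda$ and put $a_j=\lambda/\rho_j$. The eigenvalue $t_j>0$ of $T_j$ satisfies $1-a_j\le t_j\le(1+a_j)^{-1}$. Let $p_j=t_0\cdots t_{j-1}$, with $p_0=1$. For $j\ge1$,

$$a_jp_j^2=2a_{j-1}p_j^2\le\big((1+a_{j-1})^2-1\big)p_j^2\le p_{j-1}^2-p_j^2.$$

Since $a_0\le1$, we get $\sum_ja_jp_j^2\le2$, which is (8). ∎

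**Lemma 3.3.** $S(u^+)-S(u)\le\Theta$.

*Proof.* For $j<J$, both $x^{j+1}$ and $y^j=T_jx^{j+1}$ lie in $[-R,R]^N$. On $[-R,R]$ we have $G_i^j\le\hat G_i^j$, and $\hat G_i^j-G_i^j(0)$ is convex and vanishes at $0$. Jensen's inequality gives

$$G_i^j(y_i^j)-G_i^j(0)\le\sum_l(T_j)_{il}\big(\hat G_i^j(x_l^{j+1})-G_i^j(0)\big).$$

Sum over $i$ and use the symmetry of $T_j$. With $v^j=x^j-y^j$, this yields

$$g^j[x^j]+\frac{\mu_j}2\|v^j\|^2=G^j[y^j]\le G^j[0]+g^{j+1}[x^{j+1}].$$

For $j=J$ the left side equals $G^J[0]$. Adding over $j$, we obtain

$$g^0[x^0]+\frac12\sum_j\mu_j\|v^j\|^2\le\Theta.$$

Next, $x^0=\sum_j\Pi_jv^j$. By the Cauchy–Schwarz inequality and (8),

$$\|x^0\|_B^2=\sum_j(B\Pi_jx^0)^Tv^j\le\|x^0\|_B\Big(\sum_j\mu_j\|v^j\|^2\Big)^{1/2}.$$

Finally, $x^0$ vanishes off the unknowns, so (3) gives $S(u^+)-S(u)\le g^0[x^0]+\frac12\|x^0\|_B^2\le\Theta$. ∎

The upper bound for $\Theta$ is harder. A direct estimate of the interpolation error loses a constant factor at each of the $J$ levels. We avoid this by comparing averages of the functions instead of their values.

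Let $Z_\infty=\{0\}\cup\{\pm2^k\tau:k\in\mathbb Z\}$, and let $\mathcal I$ denote piecewise linear interpolation on $Z_\infty$. For a function $\chi$, put

$$(\mathcal L\chi)(x)=3\int_0^1(1-s)^2(\mathcal I\chi)(sx)\,ds.$$

Then $\mathcal L\chi(0)=\chi(0)$. For $x\ne0$, the number $\mathcal L\chi(x)$ is a convex combination of the values $\chi(t)$ with $t\in Z_\infty$ and $0<t/x<2$. This description also applies when $\chi$ takes the value $+\infty$. If $|x|\le R$, only points $|t|\le R$ occur.

The operator $\mathcal L$ maps the identity function to $x/4$. If $g$ is convex and $g(0)=0$, then $g(t)\le\frac t{2x}g(2x)$ at the points that occur. Therefore

$$\mathcal Lg(x)\le\tfrac18\,g(2x). \tag{9}$$

**Lemma 3.4.** *Let $g$ be closed and convex with $g(0)=0$, and let $G$ be its envelope (4) with parameter $\mu$. Put $f=\mathcal LG$ and $P=\mathcal L(G'^2)$. Then $f\in C^1(\mathbb R)$, and for all real $x,y$,*

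$$f(x)+\frac{P(x)}{2\mu}\le\mathcal Lg(x),\qquad f'(x)^2\le72P(x), \tag{10}$$

$$f(y)\le\mathcal Lg(x)+37\mu(y-x)^2. \tag{11}$$

*There is an absolute constant $C$ such that, for $x,y\ge0$,*

$$f(y)\le f(x)+f'(x)(y-x)+\frac{P(x)}{4\mu}+C\mu\big(\sqrt y-\sqrt x\big)^4. \tag{12}$$

*Proof.* If $s$ attains the minimum in (4), then $G'(t)=\mu(t-s)\in\partial g(s)$. Hence

$$g(t)\ge g(s)+G'(t)(t-s)=G(t)+\frac{G'(t)^2}{2\mu}.$$

Applying $\mathcal L$ gives the first part of (10).

The function $\mathcal IG$ is convex, and its slopes tend to $G'(0)$ at the origin. Thus

$$f'(x)=3\int_0^1s(1-s)^2(\mathcal IG)'(sx)\,ds \tag{13}$$

is continuous. Since $f'(0)=G'(0)/4$, the second part of (10) holds at $0$. By reflection it remains to consider $x>0$.

For $0<t\in Z_\infty$, let $m_t=\int_1^2G'(st)\,ds$ be the slope of $\mathcal IG$ on $[t,2t]$. The jump of the slope at $t$ is $\delta_t=m_t-m_{t/2}$, and $0\le\delta_t\le\frac34\mu t$. Put $s_t=t/x$. Sums over $t$ run over $Z_\infty\cap(0,x)$, so that $\sum s_t\le2$. By (13),

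$$f'(x)=\frac{G'(0)}4+3\sum_t\delta_t\int_{s_t}^1s(1-s)^2\,ds.$$

Differentiating gives

$$f''(x)=\frac3{x^3}\sum_tt^2\Big(1-\frac tx\Big)^2\delta_t\le\frac94\mu\sum_ts_t^3(1-s_t)^2\le\frac\mu3. \tag{14}$$

We now bound $P(x)$ from below. The cell $[t,2t]$ contributes to $P(x)$ a combination of $G'(t)^2$ and $G'(2t)^2$. As $(1-s)_+^2$ is nonincreasing, both coefficients are at least

$$\frac3{s_t}\int_{s_t}^{2s_t}(1-s)_+^2(s-s_t)\,ds\ge\frac14s_t(1-s_t)^4.$$

For this inequality, restrict the integral to $s=s_t+r\,s_t(1-s_t)$ with $0\le r\le1$, where $1-s\ge(1-s_t)(1-r)$. Since $m_t$ lies between $G'(t)$ and $G'(2t)$, we obtain $\sum_ts_t(1-s_t)^4m_t^2\le4P(x)$. The Cauchy–Schwarz inequality then gives

$$\Sigma:=\sum_ts_t(1-s_t)^2|m_t|\le\sqrt{8P(x)}.$$

Splitting (13) into cells shows that $|f'(x)|\le3\Sigma$, which completes (10). By (14) and Young's inequality,

$$f(y)\le f(x)+\sqrt{72P(x)}\,|y-x|+\frac\mu6(y-x)^2\le f(x)+\frac{P(x)}{2\mu}+37\mu(y-x)^2.$$

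This proves (11).

For (12), put $D=f(y)-f(x)-f'(x)(y-x)$. If $|y-x|\ge x/2$, then $\sqrt x+\sqrt y\le10|\sqrt y-\sqrt x|$, and the bound $D\le\frac\mu6(y-x)^2$ suffices.

Suppose that $|y-x|<x/2$. Summation by parts in (14) gives

$$xf''(x)=3\sum_t\big[s_t^2(1-s_t)^2-4s_t^2(1-2s_t)_+^2\big]m_t\le3\Sigma\le\sqrt{72P(x)},$$

because each of the two terms in the bracket lies in $[0,s_t(1-s_t)^2]$. Let $\zeta$ lie between $x$ and $y$. If $\zeta\le x$, the formula in (14) gives $f''(\zeta)\le8f''(x)$. If $\zeta\ge x$, use $1-t/\zeta\le(1-t/x)_+ +(1-x/\zeta)$ and $\sum_{0<t<\zeta}t^2\delta_t\le\mu\zeta^3$ to get

$$f''(\zeta)\le2f''(x)+6\mu(1-x/\zeta)^2.$$

With $W=(y-x)^2/x$, it follows in both cases that

$$D\le4\sqrt{72P(x)}\,W+3\mu W^2\le\frac{P(x)}{4\mu}+1155\mu W^2.$$

Here $W^2\le25(\sqrt y-\sqrt x)^4$, so (12) holds. ∎

On a uniform grid, the last term of (12) is controlled by second differences. The next lemma is a discrete form of the regularity of square roots [12]. Its proof uses the maximal function argument behind pointwise interpolation inequalities [13]. From now on, $C_d$ denotes constants that depend only on $d$.

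**Lemma 3.5.** *In case (U), every nonnegative $y\in\mathbb R^N$ satisfies*

$$\sum_{i,l}(T_j)_{il}\big(\sqrt{y_i}-\sqrt{y_l}\big)^4\le C_d\,\rho_j^{-2}\|By\|^2.$$

*Proof.* First let $(y_k)$ be a nonnegative periodic sequence. Put

$$c_k=|y_{k+1}-2y_k+y_{k-1}|,\qquad c_k^*=\sup_{r\ge1}\frac1r\sum_{i=1}^rc_{k+i}.$$

The dominated ergodic theorem [9], applied to the cyclic shift, states that $\sum(c_k^*)^2\le4\sum c_k^2$ over a period. If $e=y_k-y_{k+1}>0$, then for each $r\ge1$,

$$0\le y_{k+r}\le y_k-re+\tfrac12r(r-1)c_k^*.$$

The choice $r=\lceil2y_k/e\rceil$ gives $e\le(r-1)c_k^*\le2y_kc_k^*/e$. Therefore $(\sqrt{y_k}-\sqrt{y_{k+1}})^2\le e^2/y_k\le2c_k^*$. Increasing steps are treated by reversing the sequence. Hence

$$\sum_k\big(\sqrt{y_{k+1}}-\sqrt{y_k}\big)^4\le32\sum_kc_k^2. \tag{15}$$

Now extend $y\in\mathbb R^N$ by even reflection to a function of period $2(m+2)$ in each direction. Then $-h^2H_\nu$ is the second difference in direction $\nu$, and $(T_jy)(i)=\mathbb E\,y(i+X)$. Here $X$ has independent symmetric integer coordinates with characteristic function $(1+2s(1-\cos\xi))^{-1}$, where $s=1/(\rho_jh^2)\ge1/(4d)$. Expanding at $\xi=0$ gives

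$$\mathbb EX_\nu^4=2s+24s^2\le(8d+24)s^2.$$

Take norms over a period cell; this multiplies both sides of the claim by $2^d$. The triangle inequality in $\ell^4$ and (15) give

$$\mathbb E\big\|\sqrt{y(\cdot+X)}-\sqrt y\big\|_4^4\le32d^3\sum_\nu\mathbb EX_\nu^4\;h^4\|H_\nu y\|^2\le C_d\,\rho_j^{-2}\sum_\nu\|H_\nu y\|^2.$$

The $H_\nu$ commute and are positive semidefinite, so $\sum_\nu\|H_\nu y\|^2\le\|By\|^2$. ∎

**Lemma 3.6.** *Let $z\in\mathbb R^n$ and $\|z\|_\infty\le2R$. Then*

$$\Theta\le\tfrac18\big(g^0[z]+450J\|z\|_B^2\big)+\tfrac12N\beta\tau^2. \tag{16}$$

*In case (U) there is $K_d\ge1$, depending only on $d$, such that*

$$\Theta\le\tfrac1{16}\big(g^0[z]+K_d\|z\|_B^2\big)+\tfrac12N\beta\tau^2. \tag{17}$$

*Proof.* We may assume $g^0[z]<\infty$. Fix $j<J$, and write $T=T_j$, $k_i=1-\sum_lT_{il}\ge0$, $f_i=\mathcal LG_i^j$ and $e_j=N\mu_j\tau^2/8$. Note that $\sum_je_j\le\frac12N\beta\tau^2$.

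At points of $Z_\infty\cap[-R,R]$, the functions $\hat G_i^j$ and $G_i^j$ differ only inside $(-\tau,\tau)$, and there by at most $\mu_j\tau^2/8$. So (5) gives, for $y\in[-R,R]^N$,

$$G^j[0]+\mathcal Lg^{j+1}[y]\le\sum_{i,l}T_{il}f_i(y_l)+\sum_ik_if_i(0)+e_j. \tag{18}$$

At the last level, (11) and $\mu_J\le2\alpha$ give

$$G^J[0]\le\mathcal Lg^J[y]+74\alpha\|y\|^2. \tag{19}$$

To prove (16), take $y=x:=z/2$ at every level. By Lemma 3.2,

$$\sum_{i,l}T_{il}(x_i-x_l)^2+\sum_ik_ix_i^2\le2x^T(I-T)x\le\frac2{\rho_j}\|x\|_B^2.$$

Apply (11) with base point $x_i$ to each term in (18). This gives

$$G^j[0]+\mathcal Lg^{j+1}[x]\le\mathcal Lg^j[x]+148\|x\|_B^2+e_j.$$

Add these inequalities and (19), and use (A2) and (9). The result is

$$\Theta\le\tfrac18g^0[z]+(148J+74)\|x\|_B^2+\tfrac12N\beta\tau^2,$$

which implies (16).

In case (U) all $k_i$ vanish. Let $x\in\mathbb R^n$ have entries in $[0,R]$. We now use different vectors at different levels, namely $z^j=\Pi_jx\in[0,R]^N$. Take $y=z^{j+1}$ in (18), and apply (12) with base point $z_i^j$. After summation over $l$, the linear term at node $i$ is

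$$f_i'(z_i^j)\,(Tz^{j+1}-z^j)_i\le\frac{P_i(z_i^j)}{4\mu_j}+72\mu_j(Tz^{j+1}-z^j)_i^2,$$

where $P_i$ is the function $P$ of Lemma 3.4 for $g_i^j$. The two terms containing $P_i$ are absorbed by the first part of (10). Thus

$$G^j[0]+\mathcal Lg^{j+1}[z^{j+1}]\le\mathcal Lg^j[z^j]+72\mu_j\|Tz^{j+1}-z^j\|^2+C\mu_jE_j+e_j,$$

where

$$E_j=\sum_{i,l}T_{il}\Big(\sqrt{z_i^j}-\sqrt{z_l^{j+1}}\Big)^4\le8\|z^j-z^{j+1}\|^2+8\sum_{i,l}T_{il}\Big(\sqrt{z_i^{j+1}}-\sqrt{z_l^{j+1}}\Big)^4.$$

Lemma 3.2 gives

$$\|z^{j+1}-z^j\|\le\frac{\|Bz^j\|}{\rho_j},\qquad\|Tz^{j+1}-z^j\|\le\frac{2\|Bz^j\|}{\rho_j},\qquad\|Bz^{j+1}\|\le\|Bz^j\|.$$

Together with Lemma 3.5, these yield

$$G^j[0]+\mathcal Lg^{j+1}[z^{j+1}]\le\mathcal Lg^j[z^j]+C_d\,\rho_j^{-1}\|B\Pi_jx\|^2+e_j.$$

Sum over $j$ and add (19) with $y=z^J$, noting that $\|z^J\|\le\|x\|$. By (8), (9) and (A2),

$$\Theta\le\tfrac18g^0[2x]+C_d\|x\|_B^2+\tfrac12N\beta\tau^2.$$

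By reflection, the same bound holds when $x$ has entries in $[-R,0]$.

Write $z=z_+-z_-$, apply the bound to $x=z_+/2$ and $x=-z_-/2$, and average. We have $g^0[z_+]+g^0[-z_-]=g^0[z]$. Also $\|z_+\|_B^2+\|z_-\|_B^2\le\|z\|_B^2$, because $B$ has nonpositive off-diagonal entries. This proves (17). ∎

*Proof of Theorem 3.1.* Put $w=u^*-u$ and $\Delta=S(u)-S(u^*)$. By (3) and the minimality of $u^*$,

$$g^0[w]+\frac1{2\omega}\|w\|_B^2\le-\Delta\le g^0[q]+\frac\beta2\|q\|^2. \tag{20}$$

Since $-\beta q\in\partial g^0[q]$, the right side is at most $g^0[x]+\beta q^Tx-\frac\beta2\|q\|^2$ for every $x$. The choices $x=0$ and $x=w$ give

$$\frac\beta2\|q\|^2\le\Delta,\qquad\|w\|\le2\omega\kappa\|q\|.$$

In particular, $q=0$ implies $u=u^*$.

Let $q\ne0$ and $a=1/(7200\,\omega J)$. The definition of $\tau$ gives $\frac12N\beta\tau^2\le\frac12a\Delta$. For $K\ge1$, let $\theta=1/(2\omega K)$ and $z=\theta w$. Then $\|z\|_\infty\le\kappa\|q\|\le R$. By convexity and (20),

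$$g^0[z]+K\|z\|_B^2\le\theta\Big(g^0[w]+\frac1{2\omega}\|w\|_B^2\Big)\le-\theta\Delta.$$

With $K=450J$, (16) gives $\Theta\le-a\Delta+\frac12a\Delta$. Lemma 3.3 then proves (6).

In case (U), also take $K=K_d$ in (17). With $a'=1/(32\omega K_d)$, the two estimates together give

$$\Theta\le-\max(a,a')\Delta+\tfrac12a\Delta\le-\tfrac12a'\Delta.$$

This is (7) with $c_d=1/(64K_d)$. ∎

## 4. Comparison with the inexact ADMM

One might hope to gain the same speed by cycling the penalty in the method of [8]. We show that this fails even for linear complementarity problems on the square.

Let $A=H+V$ be the five-point Dirichlet Laplacian on the $m\times m$ interior grid of the unit square, with $h=1/(m+1)$, and let $\phi\equiv b$. Consider the iteration

$$\begin{aligned}
u^{k+1}&=u^k+W_k\big(\lambda^k+D_kw^k-b-(A+D_k)u^k\big),\\
w^{k+1}&=\big(u^{k+1}-D_k^{-1}\lambda^k\big)_+,\\
\lambda^{k+1}&=\lambda^k+D_k(w^{k+1}-u^{k+1}).
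\end{aligned} \tag{21}$$

Here the $D_k$ are positive diagonal matrices and the $W_k$ are arbitrary matrices. After rescaling the multiplier, the method of [8] is the case $D_k=\gamma I$ and $W_k=\gamma(V+\gamma I)^{-1}(H+\gamma I)^{-1}$. Exact ADMM is the case $W_k=(A+D_k)^{-1}$. Any prescribed number of inner ADI sweeps, with any shifts, is also included.

**Theorem 4.1.** *Let $K+1<1/(28h\sqrt{1+\ln m})$, and fix $D_k$ and $W_k$ for $0\le k<K$. Then there are $b$ and $w^0\ge0$ such that (21), started from $u^0=w^0$ and $\lambda^0=(Aw^0+b)_+$, satisfies*

$$\|w^K-u^*\|>\tfrac14\|w^0-u^*\|.$$

*Moreover, $u^*$ is strictly complementary, and $w^0,\dots,w^K$ all have the same zero set as $u^*$.*

*Proof.* We use the polynomial method, in the way Nisan and Szegedy [14] used it for Boolean functions.

Let $\varphi$ be the unit eigenvector with entries $2h\sin(i\pi h)\sin(l\pi h)$. It belongs to the smallest eigenvalue $\alpha_1\le2\pi^2$ of $A$. For $\xi\in\{0,1\}^n$, put $X=\operatorname{diag}(\xi)$ and $Y=I-X$. Define $x_\xi$ by

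$$Xx_\xi=0,\qquad YAx_\xi=\alpha_1Y\varphi,$$

and let $F(\xi)=\varphi^Tx_\xi$. Then $\alpha_1\|x_\xi\|^2\le x_\xi^TAx_\xi=\alpha_1F(\xi)$. Hence $\|x_\xi\|\le1$ and $0\le F\le1$. Also $F(0)=1$.

For a large number $\sigma$, take

$$w^0=\sigma Y\mathbf 1,\qquad b=-Aw^0+\sigma X\mathbf 1-\alpha_1Y\varphi.$$

Then $\lambda^0=\sigma X\mathbf 1$, and $u^*=w^0+x_\xi$ is the strictly complementary solution. Consider the linear recursion

$$\begin{aligned}
\tilde u^{k+1}&=\tilde u^k+W_k\big(\tilde\lambda^k+D_k\tilde w^k+\alpha_1Y\varphi-(A+D_k)\tilde u^k\big),\\
\tilde w^{k+1}&=Y\big(\tilde u^{k+1}-D_k^{-1}\tilde\lambda^k\big),\\
\tilde\lambda^{k+1}&=\tilde\lambda^k+D_k(\tilde w^{k+1}-\tilde u^{k+1}),
\end{aligned}$$

started from zero. It does not involve $\sigma$. By induction, for large $\sigma$ the first $K$ iterates of (21) equal their starting values plus these vectors. Indeed, the argument of $(\cdot)_+$ is $\sigma(Y\mathbf 1-D_k^{-1}X\mathbf 1)+O(1)$, so the projection acts as multiplication by $Y$. This also proves the claim about zero sets.

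The recursion shows that $\varphi^T\tilde w^K$ is a polynomial in $\xi$ of degree at most $K+1$. Suppose that the asserted inequality fails for every $\xi$. Then

$$|\varphi^T\tilde w^K-F(\xi)|\le\|\tilde w^K-x_\xi\|\le\tfrac14.$$

Let the $\xi_i$ be independent and equal to $1$ with probability $\theta$. The function $p(\theta)=\mathbb E\,\varphi^T\tilde w^K$ is a polynomial of degree at most $K+1$. It satisfies $p(0)\ge\frac34$, and $|p-\frac12|\le\frac34$ on $[0,1]$.

We next show that a few random contact points already make $F$ small. Put $y_i=\varphi_i(1-\xi_i/\theta)$. Since $Xx_\xi=0$,

$$F=y^Tx_\xi\le(y^TA^{-1}y)^{1/2}(\alpha_1F)^{1/2},$$

so $F\le\alpha_1y^TA^{-1}y$. The $y_i$ are independent, with mean zero and variance at most $4h^2/\theta$. The eigenvalue of $A$ with indices $(i,l)$ is at least $4(i^2+l^2)$, so $\operatorname{tr}A^{-1}\le\frac\pi8(1+\ln m)$. Therefore

$$\mathbb EF\le\frac{\pi^3h^2(1+\ln m)}\theta.$$

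Take $\theta_0=4\pi^3h^2(1+\ln m)$, which is less than $1$ by the hypothesis on $K$. Then $p(\theta_0)\le\frac12$.

Markov's inequality states that a polynomial $r$ of degree $k$ satisfies $\max_{[0,1]}|r'|\le2k^2\max_{[0,1]}|r|$. Applying it to $p-\frac12$ gives

$$\frac14\le p(0)-p(\theta_0)\le\frac32(K+1)^2\theta_0.$$

Since $24\pi^3<28^2$, this contradicts the hypothesis on $K$. ∎

On the square, then, no prescribed penalty cycle lets ADMM reduce every error by a factor of four in fewer than order $h^{-1}/\sqrt{\log h^{-1}}$ iterations. Algorithm 1 reduces the energy error by any fixed factor in $O(\log^2h^{-1})$ sweeps.

Theorem 4.1 is a worst-case statement, and it does not cover penalties adapted to the data or to the iterates. The constants in Theorem 3.1 have not been optimized, and Algorithm 1 stores $O(NJM)$ numbers. We have not run numerical experiments, so we make no claim about the mesh size at which it becomes the faster method in practice.

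## REFERENCES

[1] L. Badea, Global convergence rate of a standard multigrid method for variational inequalities, *IMA J. Numer. Anal.*, 34 (2014), 197–216.

[2] S. Bartels and M. Milicevic, Alternating direction method of multipliers with variable step sizes, arXiv:1704.06069.

[3] G. Birkhoff, R. S. Varga and D. Young, Alternating direction implicit methods, *Advances in Computers*, 3 (1962), 189–273.

[4] J. H. Bramble, J. E. Pasciak and J. Xu, Parallel multilevel preconditioners, *Math. Comp.*, 55 (1990), 1–22.

[5] L. Chen, R. Peng and D. Wang, $\ell_2$-norm flow diffusion in near-linear time, arXiv:2105.14629.

[6] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[7] C. Gräser and R. Kornhuber, Multigrid methods for obstacle problems, *J. Comput. Math.*, 27 (2009), 1–44.

[8] J.-W. He, C.-C. Lei, C.-Y. Shi and S.-W. Vong, An inexact alternating direction method of multipliers for a kind of nonlinear complementarity problems, *Numer. Algebra Control Optim.*, 11 (2021), 353–362.

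[9] U. Krengel, *Ergodic Theorems*, de Gruyter, Berlin, 1985.

[10] Y. Lin and C. W. Cryer, An alternating direction implicit algorithm for the solution of linear complementarity problems arising from free boundary problems, *Appl. Math. Optim.*, 13 (1985), 1–17.

[11] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.*, 16 (1979), 964–979.

[12] P.-L. Lions and C. Villani, Régularité optimale de racines carrées, *C. R. Acad. Sci. Paris Sér. I Math.*, 321 (1995), 1537–1541.

[13] V. Maz'ya and T. Shaposhnikova, On pointwise interpolation inequalities for derivatives, *Math. Bohem.*, 124 (1999), 131–148.

[14] N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials, *Comput. Complexity*, 4 (1994), 301–313.

[15] D. W. Peaceman and H. H. Rachford, The numerical solution of parabolic and elliptic differential equations, *J. Soc. Indust. Appl. Math.*, 3 (1955), 28–41.

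[16] R. Peng and D. A. Spielman, An efficient parallel solver for SDD linear systems, arXiv:1311.3286.

[17] X.-C. Tai, Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities, *Numer. Math.*, 93 (2003), 755–786.

[18] A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, arXiv:2504.20619.

[19] E. L. Wachspress, Optimum alternating-direction-implicit iteration parameters for a model problem, *J. Soc. Indust. Appl. Math.*, 10 (1962), 339–350.

[20] Z. Xia and C. Li, Modulus-based matrix splitting iteration methods for a class of nonlinear complementarity problem, *Appl. Math. Comput.*, 271 (2015), 34–42.

[21] J. J. Zhang, J. L. Zhang and W. Z. Ye, An inexact alternating direction method of multipliers for the solution of linear complementarity problems arising from free boundary problems, *Numer. Algorithms*, 78 (2018), 895–910.
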